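\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\wh}{\widehat}
\newcommand{\dt}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\dH}{\mathrm{d}_{\mathrm{H}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Simulation Cost of Incompatible Summaries in\\ Neural Posterior and Likelihood Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
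\maketitle

\begin{abstract}
Neural posterior estimation (NPE) and neural likelihood estimation (NLE) are trained on simulated summary statistics, and their accuracy guarantees stop when the model cannot reproduce the observed summary. We determine how much of the exact posterior can be learned in that case. Let $n$ be the sample size, $N$ the number of simulations, and $\delta$ the distance from the observed summary to those the model can match. We consider summaries with an analytic saddlepoint density, which include regular sample means, quantiles and autocovariances. For small $\delta$ and $n^{k-1}\le N<n^k$, the minimax error in locating the posterior, beyond its own spread, is $\delta^k(n^{k-1}/N)^{1/2}+\delta^{k+1}$, up to logarithmic factors and constants depending on $k$. Regularized one-shot NPE and NLE attain this rate, and no sequential method improves on it. At fixed $\delta$, no polynomial budget is uniformly consistent. Yet $\exp\{\Theta(\log^2 n)\}$ simulations are necessary and sufficient to recover the posterior in total variation, although none of them comes near the observed summary. Finally, we show that this cost comes from simulating datasets as long as the observed one: for additive summaries, short simulations recover the same posterior from $n^{1+O(\delta^2)}$ simulated observations in total.
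\end{abstract}

\section{Introduction}

Simulation-based inference (SBI) approximates a posterior using only draws from the assumed model. Two of its most widely used forms fit a conditional density to simulated pairs of parameters and summary statistics. Neural posterior estimation (NPE) fits the density of the parameters given the summaries (Papamakarios and Murray, 2016; Greenberg et al., 2019), and neural likelihood estimation (NLE) fits that of the summaries given the parameters (Papamakarios et al., 2019). Frazier, Kelly, Drovandi and Warne (2024) ask how the number of simulations $N$ must grow with the sample size $n$ for these approximations to be accurate. Their answer assumes that the model is \emph{compatible} with the observed summary (Marin et al., 2014), and that the fitted density is accurate at the limit of that summary. In a moving average experiment they find that more simulations help when the incompatibility is slight, but not when it is severe. They doubt that guarantees are possible without compatibility, and leave that case open.

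The failure of neural SBI at incompatible summaries is well documented empirically (Cannon et al., 2022; Schmitt et al., 2023), but later theory has not quantified it. The guarantees of Li and Tang (2026) are averages over data generated by the model. Kelly et al.\ (2026) split the error of NPE at the observation into an estimation term and an extrapolation term, and leave the second uncontrolled. Robust methods change the target (Ward et al., 2022; Khoo et al., 2026). Approximate Bayesian computation (ABC) and Bayesian synthetic likelihood (BSL) have known limits under incompatibility (Frazier et al., 2020, 2021), but these are determined by a chosen distance or by a Gaussian approximation, and in general differ from the exact posterior. There is also a natural reason for pessimism. If the observed summary lies at distance $\delta$ from every summary the model can match, then $\exp(cn\delta^2)$ simulations are needed before one lands near it.

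We make three contributions. The first is a guarantee for NPE and NLE at incompatible summaries. It is derived from the training criterion, with no assumption that the fitted density is accurate at any point. For $n^{k-1}\le N<n^k$, and up to logarithmic factors and constants depending on $k$, both methods concentrate around the center of the exact posterior at the rate
\begin{equation}\label{eq:law}
n^{-1/2}+\delta^k\Big(\frac{n^{k-1}}{N}\Big)^{1/2}+\delta^{k+1}.
\end{equation}
Thus each additional factor of $n$ in the budget removes one more power of $\delta$ from the error. With $\exp(C\log^2n)$ simulations both methods recover the exact posterior in total variation. This last statement does not need $\delta$ to be small or the posterior to be unimodal.

The second contribution is a matching lower bound. It applies to every algorithm that learns from simulated summaries, however the simulated parameters are chosen. It holds around every regular model, and it already holds for means of independent observations. Together, the bounds give the budget needed to recover the posterior. It is $n^{(1-2\alpha)\lfloor 1/(2\alpha)\rfloor+o(1)}$ when $\delta=n^{-\alpha}$ and $1/(2\alpha)$ is not an integer, and it is $\exp\{\Theta(\log^2n)\}$ when $\delta$ is fixed. In particular, sequential rounds and preconditioning (Wang et al., 2024) cannot remove the bias caused by incompatibility at any polynomial cost.

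The third contribution is a way around the lower bound. For additive summaries, including those of the moving average model, datasets of length $O(\log n)$ recover the same posterior at a total cost of $n^{1+O(\delta^2)}$ simulated observations. Under incompatibility, the usual practice of simulating datasets of the observed size is therefore worse by a superpolynomial factor.

Several of our tools are classical. The form we assume for the density comes from saddlepoint theory (Daniels, 1954; Jensen, 1995; see Goodman, 2022, for its use as a likelihood). Extrapolation of a noisy analytic function by a polynomial of suitable degree is analyzed by Demanet and Townsend (2019) and Trefethen (2020), and minimax extrapolation of treatment effects across a fixed gap is studied in arXiv:2612.45279. In our problem the region that contains data shrinks with $n$, which produces the steps in \eqref{eq:law}. The lower bounds use Le Cam's two-point method (Tsybakov, 2009), and the idea that summation hides high-order cumulants appears in Duval (2014). The short-simulation method combines the block estimator of a cumulant generating function (Duffield et al., 1995; Rohwer et al., 2015) with an empirical saddlepoint likelihood, which Fasiolo et al.\ (2018) introduced to SBI using full-length simulations. Sun et al.\ (2026) also train on small datasets, for the different purpose of transferring NPE across sample sizes.

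Section~\ref{sec:motiv} explains the rate \eqref{eq:law} in a Gaussian example, and Section~\ref{sec:setup} describes the models we treat. The guarantees for NPE and NLE are in Section~\ref{sec:npe}, the lower bounds in Section~\ref{sec:lower}, and short simulations in Section~\ref{sec:short}. Section~\ref{sec:discuss} discusses the scope of the results. The examples are verified in Appendix~\ref{app:examples}, and Appendix~\ref{app:proofs} contains the proofs.

\section{Motivating Example}\label{sec:motiv}

Take a scalar parameter and two summaries,
\[
S=(\theta+Z_1+\eta Z_2^k,\;Z_2),\qquad Z_1,Z_2\stackrel{iid}{\sim}N(0,1/n).
\]
Here $k\ge1$ is an integer and $\eta\in[0,1]$ is a feature of the simulator that can be learned only by running it. The model can match summaries of the form $(\theta,0)$. If we observe $s=(0,\delta)$, the exact posterior under a flat prior is $N(-\eta\delta^k,1/n)$.

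At every $\theta$, the Kullback--Leibler divergence between one simulation with coefficient $\eta$ and one with coefficient zero is
\[
\tfrac n2\,\eta^2\,\E Z_2^{2k}=\tfrac12(2k-1)!!\;\eta^2n^{1-k}.
\]
So $N$ simulations determine $\eta$ only to order $\min\{1,(n^{k-1}/N)^{1/2}\}$, wherever they are placed. The resulting uncertainty about the posterior center has order
\begin{equation}\label{eq:term}
\delta^k\min\{1,(n^{k-1}/N)^{1/2}\}.
\end{equation}

A general simulator has a term of this kind for every $k$, and the largest value of \eqref{eq:term} gives the last two terms of \eqref{eq:law}. The term of order $k$ matters when $\delta^k$ exceeds the posterior width $n^{-1/2}$. At fixed $\delta$ this happens for all $k$ up to $\log n/\{2\log(1/\delta)\}$, and the last of these terms is invisible until $N$ is about $n^{k-1}$. This is the source of the budget $\exp\{\Theta(\log^2n)\}$. We will show that the same obstruction is present in every regular model, and that there is no other.

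\section{Setup: Regular Summaries}\label{sec:setup}

Let $S_n(z)\in\R^{d_s}$ be the summary of a dataset $z$ of size $n$, and let $g_n(\cdot\mid\theta)$ be its density when $z$ is simulated at $\theta\in\Theta\subset\R^{d_\theta}$. The target is the partial posterior $\Pi(\cdot\mid s)$, with density $\pi(\theta\mid s)\propto p(\theta)g_n(s\mid\theta)$, at the observed summary $s=S_n(y)$. Our upper bounds are uniform in $s$, so we assume nothing about the process that generated $y$. Throughout, $d_s>d_\theta\ge1$ and $d=d_\theta+d_s$. The set $\Theta$ is a box, meaning a product of nondegenerate compact intervals, and the prior density $p$ is bounded above and away from zero on $\Theta$.

Densities are fitted on a fixed region
\[
\D=\{(\theta,s):\theta\in\Theta,\ s\in\D_\theta\},\qquad \D_\theta=\mu(\theta)+\mathcal K,
\]
where $\mathcal K\subset\R^{d_s}$ is a box and $\mu$ is a polynomial map. One may take $\mu=0$, or let $\mu$ be a rough approximation to the mean of the summaries. Write $\Theta_s=\{\theta:(\theta,s)\in\D\}$.

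We denote closed balls by $\ball(x,r)$, and set $\TV(P,Q)=\sup_A|P(A)-Q(A)|$ and $\dH^2(f,g)=1-\int\sqrt{fg}$. For compact $X\subset\R^m$, let $X^\rho$ be its open $\rho$-neighborhood in $\mathbb C^m$. Let $\mathcal H(X,B)$ be the set of real scalar or vector functions on $X$ that have a holomorphic extension to $X^{1/B}$ bounded by $B$.

\begin{defn}[Regular energy]\label{def:energy}
A function $E=nI+a$ on $\D$ is a $B$-regular energy, with mean map $b:\Theta\to\R^{d_s}$, if
\begin{enumerate}
\item[(i)] $I,a\in\mathcal H(\D,B)$ and $b\in\mathcal H(\Theta,B)$;
\item[(ii)] $\|b(\theta)-b(\theta')\|\ge\|\theta-\theta'\|/B$ and $\ball(b(\theta),1/B)\subset\D_\theta$ for all $\theta,\theta'\in\Theta$;
\item[(iii)] $I(\theta,b(\theta))=0$, and $I(\theta,s)\ge\|s-b(\theta)\|^2/B$ on $\D$.
\end{enumerate}
\end{defn}

\begin{assumption}\label{ass:model}
There is a $B$-regular energy $E_0=nI_0+a_0$, with mean map $b$, such that
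\[
\big|n^{-d_s/2}e^{E_0(\theta,s)}g_n(s\mid\theta)-1\big|\le Be^{-n/B}\quad\text{on }\D .
\]
For each $\theta$, the supremum and the integral of $g_n(\cdot\mid\theta)$ over the complement of $\D_\theta$ are at most $Be^{-n/B}$.
\end{assumption}

The functions $I_0$, $a_0$ and $b$ are unknown and may depend on $n$. Let $\mathcal M_n(B)$ be the class of models satisfying Assumption~\ref{ass:model}, each equipped with one such energy. The \emph{incompatibility} of $s$ and the \emph{posterior center} are
\[
\delta(s)=\min_{\theta\in\Theta}\|s-b(\theta)\|,\qquad \theta^*(s)=\argmin_{\theta\in\Theta_s}I_0(\theta,s).
\]
When $\delta(s)$ is small, $\theta^*(s)$ is unique and $\Pi(\cdot\mid s)$ concentrates around it at rate $n^{-1/2}$ (Lemma~\ref{lem:shape}).

The letters $c,C,\delta_0$ denote positive constants that may change between occurrences. They depend only on $\D$, the prior and the constants in the assumptions, and never on $n$, $N$, $k$, $\delta$, $s$ or the particular model. All statements are for $n$ larger than such a constant, unless they concern a fixed $\delta$ or $\alpha$, in which case the threshold may also depend on that value.

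Assumption~\ref{ass:model} is the usual saddlepoint form. The next result shows that analyticity in $s$ follows from exponential moments. It does not require the individual observations to have a smooth density.

\begin{proposition}\label{prop:cgf}
Let $\Lambda_n(\theta,u)=n^{-1}\log\E_\theta\exp\{nu^\top S_n(z)\}$ and $b(\theta)=\nabla_u\Lambda_n(\theta,0)$. Suppose that for a ball $\mathcal U$ centered at zero, a constant $B_0$ and all large $n$:
\begin{enumerate}
\item[(a)] $\Lambda_n\in\mathcal H(\Theta\times\mathcal U,B_0)$, and the eigenvalues of $\nabla_u^2\Lambda_n$ are at least $1/B_0$ on $\Theta\times\mathcal U$;
\item[(b)] $b$ satisfies Definition~\ref{def:energy}(ii) with constant $B_0$, and $\D_\theta\subset\nabla_u\Lambda_n(\theta,\mathcal U)$.
\end{enumerate}
Suppose also that
\begin{enumerate}
\item[(c)] for each $r>0$ there is $c_r>0$ such that, for large $n$ and all $(\theta,u)\in\Theta\times\mathcal U$,
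\[
\int_{\|t\|>r}\big|\E_\theta\exp\{n(u+it)^\top S_n(z)\}\big|\,\dt t\le \exp\{n\Lambda_n(\theta,u)-c_rn\}.
\]
\end{enumerate}
Then Assumption~\ref{ass:model} holds for some $B$, with $I_0(\theta,s)=\max_{u\in\mathcal U}\{u^\top s-\Lambda_n(\theta,u)\}$.
\end{proposition}

Appendix~\ref{app:examples} verifies Assumption~\ref{ass:model} for sample means, for sample quantiles, and for the moving average model of Frazier et al.\ (2024).

\begin{remark}\label{rem:tails}
Polynomial tails would not be enough. Fix $\delta>0$ and $\Theta=[-1,1]$, and let $S_n$ be the mean of
\[
z_i=(\theta,0)+Z_i+n\xi_i(-1/2,\delta),
\]
where the $Z_i$ are standard Gaussian and the $\xi_i$ are Bernoulli with mean $\epsilon=e^{-n\delta^2/4}$, all independent. Every moment of $z_i$ is bounded in $n$. At $s=(0,\delta)$, the event $\sum_i\xi_i=1$ contributes $n\epsilon(1-\epsilon)^{n-1}e^{-n(\theta-1/2)^2/2}$ to $(2\pi/n)g_n(s\mid\theta)$, and its complement contributes at most $e^{-n\delta^2/2}$. The posterior therefore concentrates at $1/2$, whereas it concentrates at $0$ when $\epsilon=0$. The two simulators can be coupled to agree on $N$ datasets with probability at least $1-Nn\epsilon$, so exponentially many simulations are needed to tell them apart.
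\end{remark}

\section{Neural Posterior and Likelihood Estimation}\label{sec:npe}

\subsection{Definitions and preliminaries}

An energy $E$ defines two conditional densities, both set to zero off $\D$:
\[
q_E(\theta\mid s)=\frac{p(\theta)e^{-E(\theta,s)}}{\int_{\Theta_s}p(\theta')e^{-E(\theta',s)}\dt\theta'},\qquad
g_E(s\mid\theta)=\frac{e^{-E(\theta,s)}}{\int_{\D_\theta}e^{-E(\theta,s')}\dt s'} .
\]
Let $Q_E(\cdot\mid s)$ be the distribution with density $q_E(\cdot\mid s)$. The training data are $N$ independent pairs $(\theta^i,S^i)\sim p(\theta)g_n(s\mid\theta)$, and any pair outside $\D$ is discarded. Let $\mathcal E$ be a class of energies, which may depend on $n$ and $N$.

\begin{defn}[NPE and NLE]\label{def:npe}
The NPE is $\wh Q_N(\cdot\mid s)=Q_{\wh E}(\cdot\mid s)$, where $\wh E$ maximizes $\sum_i\log q_E(\theta^i\mid S^i)$ over those $E\in\mathcal E$ with $\max_iE(\theta^i,S^i)\le\sqrt n$. The NLE posterior $\wh Q_N(\cdot\mid s)$ has density proportional to $p(\theta)g_{\wh E}(s\mid\theta)$, where $\wh E$ maximizes $\sum_i\log g_E(S^i\mid\theta^i)$ over $\mathcal E$. In both cases any measurable choice within $1$ of the supremum is allowed.
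\end{defn}

These are the usual one-shot criteria. The NPE criterion is unchanged when a function of $s$ is added to $E$, and the side condition removes energies whose mean map is far from the training data. If no energy satisfies it, the NPE is set to the prior.

\begin{assumption}\label{ass:class}
Every $E\in\mathcal E$ is $B$-regular, and some $E_*\in\mathcal E$ satisfies $\sup_\D|E_*-E_0|\le1/N$.
\end{assumption}

\begin{remark}\label{rem:networks}
Using the same $B$ in both assumptions loses nothing, since $B$ can be increased. The class of all $B$-regular energies satisfies Assumption~\ref{ass:class}. So does a class built from one-hidden-layer $\tanh$ networks with $O\{\log^d(nN)\}$ units, simultaneously for all models with a given regularity constant; see Appendix~\ref{app:examples}. Restricting to regular energies is a form of regularization. Some restriction is unavoidable, because the training data do not constrain an arbitrary function at an incompatible summary.
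\end{remark}

\subsection{Statistical guarantees}

Put $L=\log(nN)$ and, for integers $k\ge1$ and a sufficiently large constant $C$, define
\[
\overline R_k=(C\delta)^k\bigg\{L^{3d}\Big(\frac{n^{k-1}}{N}\Big)^{1/2}+\delta\bigg\}.
\]

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:class} hold and $L^{6d}\le N\le\exp(n^{1/4})$. Let $\wh Q_N$ be the NPE or the NLE posterior. With probability at least $1-C/(nN)$ over the training data, the following holds simultaneously for all $k\ge1$, all $\delta\in[L/\sqrt n,\delta_0]$ and all $s$ with $\delta(s)\le\delta$:
\begin{align}
\int\|\theta-\theta^*(s)\|\,\wh Q_N(\dt\theta\mid s)&\le C\big(n^{-1/2}+\overline R_k\big),\label{eq:conc}\\
\TV\{\wh Q_N(\cdot\mid s),\Pi(\cdot\mid s)\}&\le C\sqrt n\,\overline R_k.\label{eq:tv}
\end{align}
\end{theorem}

\begin{remark}
The estimators use neither $k$, $\delta$ nor $s$, so one trained model attains the best of these bounds at every observation. Compatible data correspond to $\delta=L/\sqrt n$. Taking $k=1$ then shows that $N/(\log n)^{6d+2}\to\infty$ suffices for convergence in total variation. This is far below the polynomial budgets in Frazier et al.\ (2024), who work with H\"older classes rather than analytic ones.
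\end{remark}

The next result covers summaries that are far from the model. There the exact posterior may have several modes, and $\theta^*(s)$ need not be unique.

\begin{theorem}\label{thm:global}
Under the conditions of Theorem~\ref{thm:upper}, and on the same event, every $s$ with $\Theta_s=\Theta$ satisfies
\[
\TV\{\wh Q_N(\cdot\mid s),\Pi(\cdot\mid s)\}\le Cn\exp\Big(-c\,\frac{\log N}{\log n}\Big).
\]
\end{theorem}

\begin{remark}
The bound tends to zero for $N=\exp(C\log^2n)$ with $C$ large. At this budget, with probability tending to one, every simulated summary lies within $O(\log n/\sqrt n)$ of $b(\Theta)$. Training data near the observed summary are therefore not necessary for accurate inference.
\end{remark}

\section{The Choice of $N$ under Incompatibility}\label{sec:lower}

\subsection{A lower bound for all summary-based methods}

\begin{defn}[Summary-based algorithm]
A summary-based algorithm with budget $N$ is given the observed summary $s$. For $i=1,\dots,N$, it chooses $\theta^i\in\Theta$ as a possibly randomized function of $s$ and all earlier outcomes, and receives a fresh draw $S^i\sim g_n(\cdot\mid\theta^i)$. It then returns a distribution $\wh Q$ on $\Theta$.
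\end{defn}

This includes one-shot, sequential and preconditioned NPE and NLE, as well as ABC, BSL and empirical saddlepoint likelihoods built from full-length simulations. Computation is unrestricted. For a sufficiently small constant $c$, define
\[
\underline R_k=(c\delta)^k\min\bigg\{1,\Big(\frac{n^{k-1}}{k^kN}\Big)^{1/2}\bigg\}.
\]

\begin{theorem}\label{thm:lower}
Let $k\ge1$, $1\le N\le\exp(n^{1/4})$ and $0<\delta\le\delta_0$.
\begin{enumerate}
\item[(a)] Take any $g^0\in\mathcal M_n(B)$ and any $s$ with $\delta(s)=\delta$ such that $\theta^*(s)$ is at least $\delta$ from the boundary of $\Theta$. For a constant $B'\ge B$, there is a model $g^1\in\mathcal M_n(B')$ with the same mean map and the following property. If $\vartheta_j$ and $\Pi_j$ denote the center and the posterior at $s$ under $g^j$, then every summary-based algorithm with budget $N$ satisfies
\[
\max_{j=0,1}\E_j\int\|\theta-\vartheta_j\|\,\wh Q(\dt\theta)\ge\underline R_k .
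\]
If $\underline R_k\ge C/\sqrt n$, it also satisfies $\max_{j}\E_j\TV(\wh Q,\Pi_j)\ge1/3$.
\item[(b)] Both conclusions also hold at $s=(0,\delta)$ for a pair of location models $z_i=(\theta,0)+\varepsilon_i\in\R^2$, $\theta\in[-1,1]$, with i.i.d.\ centered errors and the sample mean as summary. These models satisfy the conditions of Proposition~\ref{prop:cgf} with absolute constants.
\end{enumerate}
\end{theorem}

When $n^{k-1}\le N<n^k$, applying Theorem~\ref{thm:lower} with $k$ and with $k+1$ gives the last two terms of \eqref{eq:law}. Theorem~\ref{thm:upper} matches them up to $L^{3d}$ and a constant depending on $k$.

\subsection{The critical budget}

Suppose $\mathcal M_n(B)$ is nonempty for all large $n$. In this subsection, ``uniformly'' means over all models in $\mathcal M_n(B')$ and all $s$ with $\delta(s)\le\delta$. Let $N^*(n,\delta)$ be the smallest budget with which some summary-based algorithm achieves $\E\,\TV\{\wh Q,\Pi(\cdot\mid s)\}\le1/4$ uniformly.

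\begin{corollary}\label{cor:budget}
The following hold, and one-shot NPE and NLE attain each upper bound.
\begin{enumerate}
\item[(i)] Let $\delta=n^{-\alpha}$, where $0<\alpha<1/2$ and $1/(2\alpha)$ is not an integer, and let $k=\lfloor1/(2\alpha)\rfloor$. Then, with constants depending on $\alpha$,
\[
c_\alpha\, n^{k(1-2\alpha)}\le N^*(n,\delta)\le C_\alpha\, n^{k(1-2\alpha)}(\log n)^{6d}.
\]
\item[(ii)] For fixed $\delta\in(0,\delta_0]$ and all large $n$,
\[
\frac{\log^2n}{2\{\log(1/\delta)+C\}}\le\log N^*(n,\delta)\le\frac{\log^2n}{2\{\log(1/\delta)-C\}} .
\]
\item[(iii)] For fixed $\delta\in(0,\delta_0]$, some summary-based algorithm satisfies $\E\int\|\theta-\theta^*(s)\|\,\wh Q(\dt\theta)\to0$ uniformly if and only if $\log N/\log n\to\infty$.
\end{enumerate}
\end{corollary}

The exponent in (i) is discontinuous in $\alpha$. As the incompatibility grows, it runs through the intervals $(0,1/2)$, $(1,4/3)$, $(2,9/4)$ and so on, and jumps between them. Table~\ref{tab:budget} shows the consequence for budgets of the kind considered by Frazier et al.\ (2024). Raising $N$ from $n$ to $n^{3/2}$ improves the tolerance to incompatibility, whereas raising it from $n^{3/2}$ to $n^2$ changes neither exponent.

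\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $N=n$ & $N=n^{3/2}$ & $N=n^2$ & $N=n^3$\\
\midrule
Largest $\delta$ at which $\Pi$ is recoverable & $n^{-1/4}$ & $n^{-1/6}$ & $n^{-1/6}$ & $n^{-1/8}$\\
Limiting location error at fixed small $\delta$ & $\delta^2$ & $\delta^3$ & $\delta^3$ & $\delta^4$\\
\bottomrule
\end{tabular}
\caption{Minimax behavior implied by Theorems~\ref{thm:upper} and~\ref{thm:lower}. The first row is exact up to factors $n^{o(1)}$, and the second up to constants.}
\label{tab:budget}
\end{table}

\section{Shorter Simulations}\label{sec:short}

A mean of $n$ observations is nearly Gaussian, so it reveals very little about the high-order cumulants that determine the posterior at an incompatible summary. A mean of a few observations reveals much more. To use this we need a link between sample sizes. Let $K_m(\theta,u)=\log\E_\theta\exp\{mu^\top S_m(z)\}$, where $z$ has length $m$.

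\begin{assumption}\label{ass:additive}
The conditions of Proposition~\ref{prop:cgf} hold. There are $\Lambda,\Gamma\in\mathcal H(\Theta\times\mathcal U,B)$ such that, for every $m\ge1$, $K_m$ extends holomorphically to $(\Theta\times\mathcal U)^{1/B}$ and satisfies $|K_m-m\Lambda-\Gamma|\le Be^{-m/B}$ there.
\end{assumption}

\begin{remark}
This is a quasi-power condition in the sense of Hwang (1998). For means of i.i.d.\ vectors it holds with $K_m=m\Lambda$. Appendix~\ref{app:examples} verifies it for the moving average model.
\end{remark}

\begin{defn}[Short-simulation posterior]\label{def:short}
Fix a length $m$, a number of replicates $M$ and a radius $r$. Take the tensor grid of Chebyshev points in $\Theta$ with $\lceil\log^2n\rceil$ points per coordinate. At each grid point $\theta$, and for $\ell\in\{m,2m\}$, simulate $M$ datasets of length $\ell$, with summaries $S_\ell^1,\dots,S_\ell^M$, and set
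\[
\wh K_\ell(\theta,u)=\log\frac1M\sum_{i=1}^Me^{\ell u^\top S^i_\ell},\qquad \wh\Lambda=\frac{\wh K_{2m}-\wh K_m}{m}.
\]
Extend $\wh\Lambda$ to $\Theta$ by polynomial interpolation, and let $\wh I(\theta,s)=\max_{\|u\|\le r}\{u^\top s-\wh\Lambda(\theta,u)\}$. The posterior $\widetilde\Pi(\cdot\mid s)$ has density proportional to $p(\theta)\exp\{-n\wh I(\theta,s)\}$.
\end{defn}

\begin{theorem}\label{thm:short}
Under Assumption~\ref{ass:additive} there are constants $C_1,C_2$ with the following property. Fix $\delta\in(0,\delta_0]$, and take $r=C_1\delta$, $m=\lceil B\log n\rceil$ and $M=\lceil n^{1+C_2\delta^2}\rceil$. Then
\[
\sup_{s:\,\delta(s)\le\delta}\TV\{\widetilde\Pi(\cdot\mid s),\Pi(\cdot\mid s)\}=o_p(1),
\]
uniformly over models that share the constants in the assumption. For means of i.i.d.\ vectors, the same holds with $m=1$ and $M=\lceil n(\log n)^{C_2}\rceil$.
\end{theorem}

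The models in Theorem~\ref{thm:lower}(b) satisfy Assumption~\ref{ass:additive} with common constants. On this one class, every method that uses full-length summaries needs $\exp(c_\delta\log^2n)$ datasets, for some $c_\delta>0$. Definition~\ref{def:short} needs only as many observations as a polylogarithmic number of full datasets.

\section{Discussion}\label{sec:discuss}

For regular summaries, incompatibility does not prevent NPE and NLE from learning the exact posterior, but it raises the required budget from polylogarithmic to quasi-polynomial. The cost is the same for NPE and NLE up to the precision of our bounds, and it cannot be avoided by changing the architecture or the proposal. A practitioner with a polynomial budget who wants a uniform guarantee must change either the target, as robust methods do, or the information taken from the simulator, as in Section~\ref{sec:short}. We take no position on whether the exact posterior is the best target for a misspecified model. It is the one that NPE and NLE are trained to approximate.

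The results have limits. They are asymptotic, the dimensions are fixed, and the logarithmic factors have not been optimized. Assumption~\ref{ass:model} excludes lattice summaries and sample extremes, and for the moving average model we verify it only on a fixed neighborhood of the matchable summaries. Theorems~\ref{thm:upper} and~\ref{thm:global} concern near-maximizers over regular energies. They do not cover unconstrained flows, and they say nothing about the cost of optimization. Theorem~\ref{thm:lower} covers all architectures and optimizers, but not methods that use the raw simulated data, the random seeds or the gradients of the simulator. It remains open whether such information gives a polynomial budget for general nonadditive summaries.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Cannon, P., Ward, D. and Schmon, S. M. (2022). Investigating the impact of model misspecification in neural simulation-based inference. arXiv:2209.01845.
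\item Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25, 631--650.
\item Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 297--331.
\item Duffield, N. G., Lewis, J. T., O'Connell, N., Russell, R. and Toomey, F. (1995). Entropy of ATM traffic streams: a tool for estimating QoS parameters. \emph{IEEE J. Sel. Areas Commun.} 13, 981--990.
\item Duval, C. (2014). When is it no longer possible to estimate a compound Poisson process? \emph{Electron. J. Stat.} 8, 274--301.
\item \emph{Extrapolation beyond overlap: minimax risk and model sensitivity.} Preprint, arXiv:2612.45279.
\item Fasiolo, M., Wood, S. N., Hartig, F. and Bravington, M. V. (2018). An extended empirical saddlepoint approximation for intractable likelihoods. \emph{Electron. J. Stat.} 12, 1544--1578.
\item Frazier, D. T., Drovandi, C. and Nott, D. J. (2021). Synthetic likelihood in misspecified models. arXiv:2104.03436.
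\item Frazier, D. T., Kelly, R., Drovandi, C. and Warne, D. J. (2024). The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.
\item Frazier, D. T., Robert, C. P. and Rousseau, J. (2020). Model misspecification in approximate Bayesian computation: consequences and diagnostics. \emph{J. R. Stat. Soc. B} 82, 421--444.
\item Goodman, J. (2022). Asymptotic accuracy of the saddlepoint approximation for maximum likelihood estimation. \emph{Ann. Statist.} 50, 2021--2046.
\item Greenberg, D., Nonnenmacher, M. and Macke, J. (2019). Automatic posterior transformation for likelihood-free inference. \emph{ICML}.
\item Hwang, H.-K. (1998). On convergence rates in the central limit theorems for combinatorial structures. \emph{European J. Combin.} 19, 329--343.
\item Jensen, J. L. (1995). \emph{Saddlepoint Approximations}. Oxford University Press.
\item Kelly, R. P., Frazier, D. T., Warne, D. J. and Drovandi, C. (2026). Preconditioned robust neural posterior estimation for misspecified simulators. arXiv:2602.18004.
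\item Khoo, S., Prangle, D., Liu, S. and Beaumont, M. (2026). Minimum distance summaries for robust neural posterior estimation. arXiv:2602.09161.
\item Li, R. and Tang, R. (2026). Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031.
\item Marin, J.-M., Pillai, N. S., Robert, C. P. and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. \emph{J. R. Stat. Soc. B} 76, 833--859.
\item Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8, 164--177.
\item Papamakarios, G. and Murray, I. (2016). Fast $\varepsilon$-free inference of simulation models with Bayesian conditional density estimation. \emph{NeurIPS}.
\item Papamakarios, G., Sterratt, D. and Murray, I. (2019). Sequential neural likelihood: fast likelihood-free inference with autoregressive flows. \emph{AISTATS}.
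\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\item Rohwer, C. M., Angeletti, F. and Touchette, H. (2015). Convergence of large-deviation estimators. \emph{Phys. Rev. E} 92, 052104.
\item Schmitt, M., B\"urkner, P.-C., K\"othe, U. and Radev, S. T. (2023). Detecting model misspecification in amortized Bayesian inference with neural networks. \emph{DAGM GCPR}.
\item Sun, S., Fang, L. and Nicholls, G. K. (2026). Sample-size extrapolation in simulation-based inference via statistical scaling. arXiv:2610.16820.
\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\item Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.} 60, 901--915.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wang, X., Kelly, R. P., Warne, D. J. and Drovandi, C. (2024). Preconditioned neural posterior estimation for likelihood-free inference. \emph{Trans. Mach. Learn. Res.}
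\item Ward, D., Cannon, P., Beaumont, M., Fasiolo, M. and Schmon, S. (2022). Robust neural posterior estimation and statistical model criticism. \emph{NeurIPS}.
\item Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
\end{list}}

\appendix

\section{Further Details for the Examples}\label{app:examples}

Under condition (a) of Proposition~\ref{prop:cgf}, strong convexity implies that $\nabla_u\Lambda_n(\theta,\mathcal U)$ contains a ball of fixed radius around $b(\theta)$. If $b$ converges uniformly as $n\to\infty$, the two inclusions required in (b) therefore hold when $\mathcal K$ is a small cube centered at zero and $\mu$ is close enough to the limit of $b$.

\paragraph{Sample means.}
Let $S_n$ be a mean of i.i.d.\ vectors, so that $\Lambda_n$ does not depend on $n$, and suppose (a) and (b) hold. Suppose also that the exponentially tilted densities of one summand are bounded uniformly over $\Theta\times\mathcal U$. Their second moments are bounded by (a). Their characteristic functions are thus bounded in $L^2$, and have modulus bounded away from one outside any ball centered at zero. This gives (c).

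For instance, let the summands have densities on a cube that are bounded above and away from zero and are uniformly analytic in $\theta$, with a bi-Lipschitz mean. Then $\mathcal U$ can be any ball centered at zero. We may take $\mu=0$ and let $\mathcal K$ be any box in the open cube whose interior contains $b(\Theta)$. Theorem~\ref{thm:global} then covers every $s\in\mathcal K$.

\paragraph{The moving average model.}
Let $z_t=\epsilon_t+\theta_1\epsilon_{t-1}+\theta_2\epsilon_{t-2}$ with independent standard Gaussian innovations, and let $\Theta$ be a box inside the open invertibility region. The summaries are $n^{-1}\sum_{t>j}z_tz_{t-j}$ for $j=0,1,2$. Their mean is
\[
b(\theta)=\big(1+\theta_1^2+\theta_2^2,\ (1-1/n)\theta_1(1+\theta_2),\ (1-2/n)\theta_2\big),
\]
which is bi-Lipschitz because $1+\theta_2\ge c$ on $\Theta$. We have $nu^\top S_n=z^\top A(u)z$, where $A(u)$ is a symmetric Toeplitz matrix of bandwidth two that is linear in $u$. The covariance $\Sigma(\theta)$ of $z$ has the same form, is polynomial in $\theta$, and has eigenvalues in $[c,C]$. For small $u$,
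\begin{equation}\label{eq:ma}
K_n(\theta,u)=-\tfrac12\log\det(\mathrm{Id}-2A\Sigma)=\sum_{j\ge1}\frac{2^{j-1}}{j}\tr\{(A\Sigma)^j\}.
\end{equation}
If $\mathcal U$ is small, this series is holomorphic and $O(n)$ on a fixed complex neighborhood of $\Theta\times\mathcal U$.

The tilted covariance $\Sigma_u=\{\Sigma^{-1}-2A(u)\}^{-1}$ also has eigenvalues in $[c,C]$. Hence the eigenvalues $\lambda_i$ of $\Sigma_u^{1/2}A(t)\Sigma_u^{1/2}$ satisfy $|\lambda_i|\le C\|t\|$ and $\sum_i\lambda_i^2\ge cn\|t\|^2$. Since $t^\top\nabla_u^2\Lambda_nt=2\sum_i\lambda_i^2/n$, condition (a) holds. At least $cn$ of the $|\lambda_i|$ exceed $c\|t\|$, so the tilted characteristic function has modulus
\[
\prod_i(1+4\lambda_i^2)^{-1/4}\le(1+c\|t\|^2)^{-cn},
\]
which gives (c).

For Assumption~\ref{ass:additive}, expand the $j$th trace in \eqref{eq:ma}, at length $m$, over closed paths of $2j$ steps taken up to translation. A path has range $w\le2j$ and can be placed in $(m-w)_+$ positions. The absolute weights of the paths sum to at most $(C\|u\|)^j$. Replacing $(m-w)_+$ by $m-w$ gives an expression $m\Lambda+\Gamma$. This changes only the terms with $j>m/2$, and so changes the sum by $O(e^{-cm})$.

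\paragraph{Sample quantiles.}
Let the data be i.i.d., with a distribution function $F_\theta(x)$ that is real analytic on a neighborhood of $\Theta\times\R$ and has a positive, uniformly bounded density $f_\theta$. Let $S_n$ consist of the order statistics of ranks $\lceil np_j\rceil$, where $0=p_0<p_1<\dots<p_{d_s}<p_{d_s+1}=1$. Suppose $b(\theta)=(F_\theta^{-1}(p_j))_{j=1}^{d_s}$ is bi-Lipschitz, and take $\D$ to be a neighborhood of its graph on which the coordinates of $s$ are strictly increasing.

Put $w_j=p_{j+1}-p_j$ and $P_j=F_\theta(s_{j+1})-F_\theta(s_j)$, with $s_0=-\infty$ and $s_{d_s+1}=\infty$. The joint density of the order statistics is
\[
g_n(s\mid\theta)=n!\prod_{j=0}^{d_s}\frac{P_j^{n_j}}{n_j!}\prod_{j=1}^{d_s}f_\theta(s_j),\qquad n_j=nw_j+O(1),\quad \sum_jn_j=n-d_s .
\]
By Stirling's formula, on $\D$ this equals $n^{d_s/2}e^{-nI_0-a_0}$ with $I_0=\sum_jw_j\log(w_j/P_j)$ and $I_0,a_0\in\mathcal H(\D,C)$. Pinsker's inequality gives Definition~\ref{def:energy}(iii). Off $\D$, some $|F_\theta(s_j)-p_j|$ is at least $c$. Hoeffding's inequality then bounds both the probability of that region and the multinomial factor in the density, which completes the verification.

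\paragraph{Network classes.}
Let $E_0$ be $B$-regular. Taylor's formula gives $I_0=v^\top A(\theta,s)v$, where $v=s-b(\theta)$, the entries of $A$ lie in $\mathcal H(\D,C)$, and the eigenvalues of $A$ are at least $c$ when $\|v\|\le c$. Consider energies
\begin{equation}\label{eq:net}
E(\theta,s)=n\{s-\tilde b(\theta)\}^\top\tilde A(\theta,s)\{s-\tilde b(\theta)\}+\tilde a(\theta,s),
\end{equation}
where $\tilde b$, $\tilde A$ and $\tilde a$ are one-hidden-layer $\tanh$ networks with $O(L^d)$ units.

By Lemma~\ref{lem:poly}(a), applied in the coordinates $(\theta,s-\mu(\theta))$, the functions $b$, $A$ and $a_0$ are within $(nN)^{-2}$ of polynomials of degree $O(L)$ on a fixed complex neighborhood. Each monomial is a multiple of a derivative of $\tanh(w^\top x+w_0)$ in $w$ at $w=0$, for a suitable $w_0$. Divided differences in $w$ therefore approximate these polynomials arbitrarily well with $O(L^d)$ units (Mhaskar, 1996), and the convergence is uniform on bounded complex sets. The resulting energy is within $1/N$ of $E_0$. It satisfies Definition~\ref{def:energy}(iii) with a larger constant, by the eigenvalue bound where $\|v\|\le c$ and by uniform closeness elsewhere. So the $C$-regular energies of the form \eqref{eq:net} satisfy Assumption~\ref{ass:class}, with $C$ in place of $B$, for every model in $\mathcal M_n(B)$.

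\section{Proofs of Technical Results}\label{app:proofs}

We use Cauchy's estimates without comment: derivatives of any fixed order of a bounded holomorphic function are bounded on a smaller neighborhood. Since $N\le\exp(n^{1/4})$, terms of order $Ne^{-cn}$ are smaller than $1/(nN)$.

For a regular energy, let $\dot b$ be the Jacobian of $b$ and let $H=\nabla_s^2I(\theta,b(\theta))$. By Definition~\ref{def:energy}, the singular values of $\dot b$ are at least $1/B$ and the eigenvalues of $H$ are at least $2/B$. Both $I$ and $\nabla_sI$ vanish on the graph of $b$. Differentiating these two identities gives, at $s=b(\theta)$,
\begin{equation}\label{eq:hess}
\nabla_\theta I=0,\qquad \nabla_\theta\nabla_s^\top I=-\dot b^\top H,\qquad \nabla_\theta^2I=\dot b^\top H\dot b .
\end{equation}

\subsection{Lemmas}

The first three lemmas concern analytic functions. Their constants may also depend on the sets and radii in their statements.

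\begin{lemma}\label{lem:poly}
Let $X\subset\R^m$ be a box, and let $F$ be real on $X$ and holomorphic on $X^\rho$, with $|F|\le M$.
\begin{enumerate}
\item[(a)] For each $D$ there is a real polynomial $P$, of degree at most $D$ in each variable and with Chebyshev coefficients bounded by $CM$, such that $|F-P|\le CMe^{-cD}$ on $X^c$.
\item[(b)] Suppose $\int_X\min(1,F^2)\le\gamma^2$, $\ell\ge\max\{1,\log(M/\gamma)\}$ and $\gamma\ell^m\le c$. Then $|F|+\|\nabla F\|\le C\gamma\ell^{m+2}$ on $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $X^\rho$ contains a product of Bernstein ellipses. The tensor Chebyshev coefficient of $F$ with multi-index $j$ is therefore at most $CMe^{-c|j|}$ (Trefethen, 2013, Chapter 8, applied in each variable). Truncating the series and summing its tail on smaller ellipses gives (a).

For (b), choose $D\le C\ell$ so that $|F-P|+\|\nabla F-\nabla P\|\le\gamma$ on $X$. Then $\int_X\min(1,P^2)\le C\gamma^2$. Let $A=\max_X|P|$. Markov's inequality for polynomials gives $\|\nabla P\|\le CD^2A$ on $X$, so $|P|\ge A/2$ on a subset of $X$ of volume at least $cD^{-2m}$. Thus $\min(1,A^2/4)\le C\gamma^2D^{2m}<1$, and hence $A\le C\gamma D^m$. Markov's inequality now bounds the gradient.
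\end{proof}

\begin{lemma}\label{lem:extrap}
Let $h$ be a holomorphic function of one variable that is real on the real axis and bounded by $M$.
\begin{enumerate}
\item[(a)] Suppose $h$ is defined on $|z|<\rho$ and $|h|\le\epsilon$ on $[-r,r]$. Then, for $r\le x\le\rho/2$ and every $k\ge1$,
\[
\max_{[-x,x]}|h|\le(2x/r)^k\epsilon+2M(2x/\rho)^{k+1}.
\]
\item[(b)] Suppose $h$ is defined on $[0,x]^\rho$, where $0<x_1\le x\le x_2$, and $|h|\le\epsilon\le M$ on $[0,x_1]$. Then $|h(x)|\le M(\epsilon/M)^\beta$, where $\beta>0$ depends only on $\rho,x_1,x_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the Taylor polynomial $P$ of degree $k$ satisfies $|h(z)-P(z)|\le2M(|z|/\rho)^{k+1}$ for $|z|\le\rho/2$. So $|P|\le\epsilon+2M(r/\rho)^{k+1}$ on $[-r,r]$. By the extremal property of Chebyshev polynomials, the maximum of $|P|$ on $[-x,x]$ is at most $(2x/r)^k$ times this bound. Adding the Taylor remainder proves (a).

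Part (b) is the two-constants theorem (Ransford, 1995, Section 4.3) on the domain $[0,x]^\rho\setminus[0,x_1]$. The harmonic measure of the slit $[0,x_1]$ is bounded below near $x_1$. A Harnack chain of bounded length along the real axis then bounds it below at $x$.
\end{proof}

\begin{lemma}\label{lem:laplace}
Let $X$ be a compact real set. Let $\phi(x,y)$ and $\alpha(x,y)$ be holomorphic and bounded by $C$ on $X^\rho\times\{y\in\mathbb C^m:\|y\|<\rho\}$. Suppose that $\phi$ and $\nabla_y\phi$ vanish at $y=0$, and that for $x\in X$ the matrix $G(x)=\nabla_y^2\phi(x,0)$ is real with eigenvalues at least $c$. Then, for a small constant $r$,
\[
n^{m/2}\int_{y\in\R^m,\ \|y\|\le r}e^{-n\phi(x,y)-\alpha(x,y)}\dt y=e^{\ell(x)},
\]
where $\ell$ is holomorphic and bounded by a constant on $X^r$. If the integral and $\alpha(x,0)$ are real on $X$, so is $\ell$.
\end{lemma}

\begin{proof}
For small $r$, $x\in X^r$ and real $\|y\|\le r$, the eigenvalues of $\re G(x)$ are at least $c$ and $\re\phi\ge c\|y\|^2$. The integrand therefore differs from $\exp\{-ny^\top Gy/2-\alpha(x,0)\}$ by at most $C(n\|y\|^3+\|y\|)e^{-cn\|y\|^2}$. So the left side equals
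\[
(2\pi)^{m/2}\exp\{-\tfrac12\tr\log G(x)-\alpha(x,0)\}\,\{1+O(n^{-1/2})\},
\]
uniformly on $X^r$. The spectrum of $G(x)$ lies in a fixed compact subset of the open right half-plane, so its principal logarithm is holomorphic and bounded. The last factor is holomorphic and close to one, so it also has a bounded principal logarithm.
\end{proof}

The next two lemmas describe posteriors near the matchable summaries.

\begin{lemma}\label{lem:shape}
There are constants $r_0,c_0$ with the following property. Let $E=nI+a$ be $B$-regular with mean map $b$, let $\bar\theta\in\Theta$ satisfy $x:=\|s-b(\bar\theta)\|\le c_0$, and let $V=\Theta\cap\ball(\bar\theta,r_0)$. Then $V\subset\Theta_s$, and $I(\cdot,s)$ is $c$-strongly convex on $V$. It has a unique minimizer $\theta_E$ over $\Theta_s$, which lies in $V$ and satisfies $\|\theta_E-\bar\theta\|\le Cx$. Moreover,
\begin{equation}\label{eq:subg}
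I(\theta,s)-I(\theta_E,s)\ge c\|\theta-\theta_E\|^2\ \text{ on }\Theta_s,\qquad \int e^{cn\|\theta-\theta_E\|^2}Q_E(\dt\theta\mid s)\le C .
\end{equation}
Under Assumption~\ref{ass:model}, $\TV\{\Pi(\cdot\mid s),Q_{E_0}(\cdot\mid s)\}\le Ce^{-cn}$ if $\delta(s)\le\delta_0$ or $\Theta_s=\Theta$.
\end{lemma}

\begin{proof}
On $V$ we have $\|s-b(\theta)\|\le c_0+Cr_0$. For small constants this gives $V\subset\Theta_s$, and \eqref{eq:hess} with the bound on third derivatives gives strong convexity. Next,
\[
I(\bar\theta,s)\le Cx^2,\qquad I(\theta,s)\ge B^{-1}\big(\|\theta-\bar\theta\|/B-x\big)_+^2 .
\]
So every minimizer is within $Cx$ of $\bar\theta$. If $c_0$ is small relative to $r_0$, then $I(\cdot,s)$ exceeds its minimum by at least $c$ off $V$. This proves uniqueness and the first part of \eqref{eq:subg}.

Let $\psi=n\{I(\cdot,s)-I(\theta_E,s)\}$. It is $Cn$-Lipschitz on $V$, so $\int_Ve^{-\psi}\ge cn^{-d_\theta}$. By convexity, $\psi\{(\theta+\theta_E)/2\}\le\psi(\theta)/2$ on $V$, and a change of variables gives $\int_Ve^{-\psi/2}\le2^{d_\theta}\int_Ve^{-\psi}$. Off $V$ we have $\psi\ge cn$. Since $a$ and $\log p$ are bounded, $\int e^{\psi/2}\dt Q_E\le C$. This proves the second part.

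For the last claim, the integral of $p(\theta)g_n(s\mid\theta)$ over $\Theta\setminus\Theta_s$ is at most $Be^{-n/B}$, and is zero if $\Theta_s=\Theta$. If $\delta(s)\le\delta_0$, the integral over $\Theta_s$ is at least $cn^{-d_\theta}e^{-Cn\delta_0^2}$. The ratio is exponentially small when $\delta_0$ is small, and on $\Theta_s$ Assumption~\ref{ass:model} gives an exponentially small relative error.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $P$ and $P'$ be distributions on $\Theta$, and let $W$ be a convex set containing $\theta^*$. Suppose that $\int e^{cn\|\theta-\theta^*\|^2}\dt P\le C$, and that on $W$ we have $\dt P'/\dt P\propto e^{-\Delta}$ with $\|\nabla\Delta\|\le\xi\sqrt n$. Then
\[
\TV(P,P')\le C\xi+2P(\Theta\setminus W)+P'(\Theta\setminus W).
\]
\end{lemma}

\begin{proof}
We may assume that $\xi\le1$, $P(W)\ge1/2$ and $\Delta(\theta^*)=0$. The total variation distance between the two distributions conditioned on $W$ is at most $\int|e^{-\Delta}-1|\,\dt P(\cdot\mid W)$. Now use $|e^{-\Delta}-1|\le|\Delta|e^{|\Delta|}$, $|\Delta|\le\xi\sqrt n\|\theta-\theta^*\|$ and the moment bound.
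\end{proof}

The following lemma is the main step. It turns accuracy on average over the training distribution into pointwise accuracy of the posterior score away from the training data.

\begin{lemma}\label{lem:transfer}
Let $E_0$ and $E$ be $B$-regular, let $b$ be the mean map of $E_0$, and put $\Delta=E-E_0$. Suppose that $N\ge L^{6d}$ and that, for some measurable function $\lambda$ of $s$,
\begin{equation}\label{eq:fit}
n^{d_s/2}\int_\D e^{-E_0(\theta,s)}\min\big[1,\{\Delta(\theta,s)+\lambda(s)\}^2\big]\,\dt\theta\,\dt s\le CL^{d+1}/N .
\end{equation}
Then, for a constant $x_0>0$, all $k\ge1$, all $x\in[n^{-1/2},x_0]$, all $\theta\in\Theta$ and all $s\in\ball(b(\theta),x)$,
\begin{equation}\label{eq:score}
n^{-1}\|\nabla_\theta\Delta(\theta,s)\|\le(Cx)^k\big\{L^{3d}(n^{k-1}/N)^{1/2}+x\big\}.
\end{equation}
\end{lemma}

\begin{proof}
On the box $X=\Theta\times[-1,1]^{d_s}\times\Theta$, define
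\[
F(\theta,w,t)=\Delta(\theta',s)-\Delta(\theta,s),\qquad s=b(\theta)+\frac w{\sqrt n},\quad \theta'=\theta+\frac{t-\theta}{\sqrt n}\in\Theta .
\]
This function is holomorphic and bounded by $Cn$ on a fixed complex neighborhood of $X$. Write $U=\Delta+\lambda$. The term $\lambda(s)$ cancels in $F$, so
\[
\min(1,F^2)\le2\min\{1,U(\theta',s)^2\}+2\min\{1,U(\theta,s)^2\}.
\]
For fixed $t$, the maps $(\theta,w)\mapsto(\theta',s)$ and $(\theta,w)\mapsto(\theta,s)$ are injective, with Jacobians of order $n^{-d_s/2}$. Their images lie within $C/\sqrt n$ of the graph of $b$, where $E_0\le C$. Hence \eqref{eq:fit} gives $\int_X\min(1,F^2)\le\gamma^2$ with $\gamma^2=CL^{d+1}/N$.

The dimension of $X$ is $m=2d_\theta+d_s\le2d-2$. Thus $\gamma L^{m+2}\le CL^{3d}/\sqrt N\le C$, and Lemma~\ref{lem:poly}(b) applies with $\ell=CL$. It gives $\|\nabla F\|\le CL^{3d}/\sqrt N$ on $X$. At $t=\theta$ we have $\nabla_tF=n^{-1/2}\nabla_\theta\Delta(\theta,s)$, so
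\[
n^{-1}\|\nabla_\theta\Delta(\theta,s)\|\le CL^{3d}(nN)^{-1/2}\quad\text{whenever }\|s-b(\theta)\|\le n^{-1/2}.
\]
Fix $\theta$ and a unit vector $\omega$. Each coordinate of $h(z)=n^{-1}(\nabla_\theta\Delta)(\theta,b(\theta)+z\omega)$ is holomorphic and bounded by $C$ on a disc of fixed radius. Lemma~\ref{lem:extrap}(a), with $r=n^{-1/2}$, gives \eqref{eq:score}.
\end{proof}

The last lemma shows that training delivers \eqref{eq:fit}. Its first step is the standard likelihood ratio argument for sieves (see Wong and Shen, 1995).

\begin{lemma}\label{lem:train}
Under the conditions of Theorem~\ref{thm:upper}, there is a constant $B_1\ge B$ such that the following holds for every fixed $c_1>0$. With probability at least $1-C/(nN)$, some $B_1$-regular energy $E$, with mean map $b_E$, satisfies \eqref{eq:fit},
\[
\sup_\Theta\|b_E-b\|\le c_1,\qquad\text{and}\qquad \TV\{\wh Q_N(\cdot\mid s),Q_E(\cdot\mid s)\}\le Ce^{-cn}
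\]
for all $s$ such that $\Theta_s$ has positive volume.
\end{lemma}

\begin{proof}
\emph{A Hellinger bound.} For NLE, let $f_E(\theta,s)=p(\theta)g_E(s\mid\theta)$. For NPE, let $f_E(\theta,s)=m_0(s)q_E(\theta\mid s)$, where $m_0$ is the $s$-marginal of the density proportional to $pe^{-E_0}$ on $\D$. In both cases write $f_0=f_{E_0}$. By Assumption~\ref{ass:model},
\[
f_0=p\,n^{d_s/2}e^{-E_0}\{1+O(e^{-cn})\}\quad\text{on }\D,
\]
and $f_0$ is within $Ce^{-cn}$ of the training distribution in total variation. By coupling, at a cost of $CNe^{-cn}$ in probability, we may assume that the training pairs are drawn from $f_0$. The training criterion is then $\mathcal L(E)=\sum_i\log(f_E/f_0)(\theta^i,S^i)$, up to a term that does not depend on $E$. Note that $|\log(f_E/f_{E'})|\le2\sup_\D|E-E'|$.

The probability that $\max_iE_0(\theta^i,S^i)>\sqrt n-1$ is at most $CNn^{d_s/2}e^{-\sqrt n}\le1/(nN)$. Outside this event, $E_*$ satisfies the side condition in Definition~\ref{def:npe}. So, for either method, $\mathcal L(\wh E)\ge\mathcal L(E_*)-1\ge-3$.

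Apply Lemma~\ref{lem:poly}(a) in the coordinates $(\theta,s-\mu(\theta))$ with $D=\lceil CL\rceil$, and round the $(D+1)^d$ coefficients. This shows that $\mathcal E$ has a $1/N$-net in the supremum norm, contained in $\mathcal E$, with at most $\exp(CL^{d+1})$ elements. The element $E'$ nearest to $\wh E$ has $\mathcal L(E')\ge-5$. For each fixed $E$,
\[
\Pr\{\mathcal L(E)\ge-5\}\le e^{5/2}\,\E e^{\mathcal L(E)/2}\le e^{5/2}\exp\{-N\dH^2(f_E,f_0)\}.
\]
Take a union bound over the net, and use $\dH^2(f_{\wh E},f_0)\le\dH^2(f_{E'},f_0)+1/N$. With probability at least $1-C/(nN)$, we obtain $\dH^2(f_{\wh E},f_0)\le CL^{d+1}/N$. Since $(1-e^{x/2})^2\ge c\min(1,x^2)$ for all real $x$,
\begin{equation}\label{eq:logratio}
\int f_0\min\big\{1,\log^2(f_{\wh E}/f_0)\big\}\le CL^{d+1}/N .
\end{equation}

\emph{NPE.} Take $E=\wh E$. Then $-\log(f_E/f_0)=E-E_0+\lambda(s)$ for some $\lambda$, so \eqref{eq:logratio} gives \eqref{eq:fit}. Both $E$ and $E_0$ are at most $\sqrt n$ at the training pairs. Definition~\ref{def:energy}(iii) therefore gives $\|b_E(\theta^i)-b(\theta^i)\|\le Cn^{-1/4}$ for all $i$. For any fixed $c'>0$, the points $\theta^i$ are $c'$-dense in $\Theta$ except with probability $Ce^{-cN}\le1/(nN)$. Both mean maps are $C$-Lipschitz, so $\sup_\Theta\|b_E-b\|\le c_1$.

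\emph{NLE.} Write $\wh E=nI+a$, with mean map $b_E$. Apply Lemma~\ref{lem:laplace} to $\phi(\theta,y)=I(\theta,b_E(\theta)+y)$ and $\alpha(\theta,y)=a(\theta,b_E(\theta)+y)$. By Definition~\ref{def:energy}(iii), the region $\|y\|>r$ contributes an exponentially small amount, so
\[
n^{d_s/2}\int_{\D_\theta}e^{-\wh E(\theta,s)}\dt s=e^{\ell(\theta)}\{1+O(e^{-cn})\},\qquad \ell\in\mathcal H(\Theta,C).
\]
Take $E=\wh E+\ell$, which is $B_1$-regular for a constant $B_1$. Then $g_{\wh E}=n^{d_s/2}e^{-E}\{1+O(e^{-cn})\}$ on $\D$. This proves the total variation claim, and \eqref{eq:logratio} gives \eqref{eq:fit} with $\lambda=0$.

Finally, apply Lemma~\ref{lem:poly}(b) to $(\theta,w)\mapsto(E-E_0)(\theta,b(\theta)+w/\sqrt n)$ on $\Theta\times[-1,1]^{d_s}$, as in the proof of Lemma~\ref{lem:transfer}. At $w=0$ it gives $E(\theta,b(\theta))\le C$. Hence $\|b_E(\theta)-b(\theta)\|\le C/\sqrt n$ for all $\theta$.
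\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{prop:cgf}]
By (c), Fourier inversion of the tilted law gives, for every $u\in\mathcal U$,
\begin{equation}\label{eq:inversion}
g_n(s\mid\theta)=\Big(\frac n{2\pi}\Big)^{d_s}\int\E_\theta\exp\big[n(u+it)^\top\{S_n(z)-s\}\big]\,\dt t .
\end{equation}
For $(\theta,s)\in\D$, let $u(\theta,s)\in\mathcal U$ solve $\nabla_u\Lambda_n(\theta,u)=s$. By (a) and (b), this solution exists, is unique and is Lipschitz. The holomorphic implicit function theorem extends it to a complex ball of fixed radius around each point of $\D$. For a small radius, local uniqueness shows that these extensions agree on overlaps. So $u$ and $I_0=u^\top s-\Lambda_n(\theta,u)$ belong to $\mathcal H(\D,C)$.

Use this $u$ in \eqref{eq:inversion}, and let $\phi=\Lambda_n(\theta,u)+it^\top s-\Lambda_n(\theta,u+it)$. By (c),
\[
g_n(s\mid\theta)=\Big(\frac n{2\pi}\Big)^{d_s}e^{-nI_0}\Big\{\int_{\|t\|\le r}e^{-n\phi}\dt t+O(e^{-c_rn})\Big\}.
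\]
The integral is real on $\D$ by conjugate symmetry. Lemma~\ref{lem:laplace} writes it as $n^{-d_s/2}e^{\ell}$, which gives the required form with $a_0=d_s\log(2\pi)-\ell$.

Put $v=s-b(\theta)$. For all $u\in\mathcal U$,
\begin{equation}\label{eq:legendre}
u^\top s-\Lambda_n(\theta,u)\ge u^\top v-C\|u\|^2 .
\end{equation}
On $\D$, take $u=cv$ to obtain $I_0\ge c\|v\|^2$; clearly $I_0=0$ at $v=0$. Off $\D$ we have $\|v\|\ge1/B_0$. Taking $u=cv/\|v\|$ in \eqref{eq:inversion} then gives $g_n(s\mid\theta)\le Cn^{d_s}e^{-cn\|v\|}$, which implies both tail conditions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use Lemmas~\ref{lem:shape} and~\ref{lem:transfer} with the regularity constant $B_1$. Work on the event of Lemma~\ref{lem:train} with $c_1=c_0/2$, write $E=nI+a$, and take $\delta_0\le c_0/2$. We may replace $\wh Q_N$ by $Q_E$ and $\Pi$ by $Q_{E_0}$, because the errors are $O(e^{-cn})$, whereas
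\begin{equation}\label{eq:floor}
\sqrt n\,\overline R_k\ge(\sqrt n\,\delta)^kN^{-1/2}\ge N^{-1/2}.
\end{equation}

Let $\bar\theta$ attain $\delta(s)$. Lemma~\ref{lem:shape} applies to both $E_0$ and $E$, with this $\bar\theta$ and the same set $V$. Write $\theta^*=\theta^*(s)$ and $W=\Theta\cap\ball(\theta^*,\delta)$. For small $\delta_0$ we have $W\subset V$, and $\|s-b(\theta)\|\le C\delta\le x_0$ on $W$. Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:onW}
\|\nabla_\theta(E-E_0)(\theta,s)\|\le n\overline R_k\quad\text{for }\theta\in W .
\end{equation}

The points $\theta_E$ and $\theta^*$ minimize $I(\cdot,s)$ and $I_0(\cdot,s)$ over the convex set $V$. Strong convexity and the two first-order optimality conditions give
\begin{align*}
c\|\theta^*-\theta_E\|^2&\le\{\nabla_\theta I(\theta^*,s)-\nabla_\theta I(\theta_E,s)\}^\top(\theta^*-\theta_E)\\
&\le\{\nabla_\theta I(\theta^*,s)-\nabla_\theta I_0(\theta^*,s)\}^\top(\theta^*-\theta_E).
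\end{align*}
Since $\nabla_\theta a$ and $\nabla_\theta a_0$ are bounded, \eqref{eq:onW} yields $\|\theta_E-\theta^*\|\le C(\overline R_k+1/n)$. Together with \eqref{eq:subg}, this proves \eqref{eq:conc}.

For \eqref{eq:tv} we may assume that $\sqrt n\,\overline R_k\le1$. Then $\|\theta_E-\theta^*\|\le C/\sqrt n\le\delta/2$. By \eqref{eq:subg}, both $Q_E$ and $Q_{E_0}$ give $\Theta\setminus W$ mass at most $Ce^{-cn\delta^2}\le Ce^{-cL^2}\le C/N$. Lemma~\ref{lem:compare} with $\xi=\sqrt n\,\overline R_k$, together with \eqref{eq:floor}, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The bound is trivial for $N<n$, so let $N\ge n$. Take $E$ from Lemma~\ref{lem:train} and put $\Delta=E-E_0$. Apply \eqref{eq:score} with a constant $x=x_1$ so small that $Cx_1\le1/2$, and with $k=1+\lfloor\log N/(2\log n)\rfloor$. For $\|s-b(\theta)\|\le x_1$, this gives
\[
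n^{-1}\|\nabla_\theta\Delta(\theta,s)\|\le L^{3d}N^{-1/4}+2^{-k}\le C\exp(-c\log N/\log n).
\]
For any other $(\theta,s)\in\D$, the segment from $b(\theta)$ to $s$ lies in the convex set $\D_\theta$ and has bounded length. Lemma~\ref{lem:extrap}(b), applied along this segment, extends the bound to all of $\D$ with a smaller $c$.

If $\Theta_s=\Theta$, the oscillation of $\Delta(\cdot,s)$ over $\Theta$ is therefore at most $Cn\exp(-c\log N/\log n)$. Up to a constant, this bounds $\TV\{Q_E(\cdot\mid s),Q_{E_0}(\cdot\mid s)\}$. The errors $O(e^{-cn})$ from Lemmas~\ref{lem:shape} and~\ref{lem:train} are smaller.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\eta_0\le1/20$ be a small constant. In each part we construct, for every $\eta\in(0,\eta_0]$, a pair of models such that
\begin{align}
\sup_\theta\dH^2\{g^0(\cdot\mid\theta),g^1(\cdot\mid\theta)\}&\le\eta^2(Ck)^kn^{1-k}+Ce^{-cn},\label{eq:close}\\
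\|\vartheta_1-\vartheta_0\|&\ge\eta(c\delta)^k.\label{eq:far}
\end{align}

We first show that this suffices. Take $\eta=\eta_0\min[1,\{n^{k-1}/((Ck)^kN)\}^{1/2}]$. The right side of \eqref{eq:close} is then at most $\epsilon=1/(200N)$. The rule for choosing each $\theta^i$ is the same under both models. Integrating out the simulations in reverse order shows that the two laws of the whole transcript have Hellinger affinity at least $(1-\epsilon)^N$. Their total variation distance is thus at most $\sqrt{2N\epsilon}=0.1$. By the triangle inequality,
\[
\max_j\E_j\int\|\theta-\vartheta_j\|\,\dt\wh Q\ge0.45\,\|\vartheta_1-\vartheta_0\|,\qquad
\max_j\E_j\TV(\wh Q,\Pi_j)\ge0.45\,\TV(\Pi_0,\Pi_1).
\]
By \eqref{eq:far}, the first bound is at least $\underline R_k$ if the constant in its definition is small. If $\underline R_k\ge C/\sqrt n$ with $C$ large, Lemma~\ref{lem:shape} gives $\TV(\Pi_0,\Pi_1)\ge0.9$, so the second bound exceeds $1/3$.

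\medskip
\emph{Part (a): the direction.} Let $v_0=s-b(\vartheta_0)$, so that $\delta\le\|v_0\|\le C\delta$. Write $v_0=v_\parallel+v_\perp$, with $v_\parallel$ in the range of $\dot b(\vartheta_0)$ and $v_\perp$ orthogonal to that range. Since $\vartheta_0$ is an interior minimizer, \eqref{eq:hess} gives $\dot b^\top Hv_0=O(\|v_0\|^2)$. Hence $|v_\parallel^\top Hv_0|\le C\|v_\parallel\|\|v_0\|^2$, and therefore $\|v_\parallel\|\le C\|v_\perp\|+C\|v_0\|^2$. For small $\delta_0$ it follows that $\|v_\perp\|\ge c\delta$. Set
\[
e=v_\perp/\|v_\perp\|,\qquad \tau=\partial_1b(\vartheta_0),
\]
where $\partial_1$ is the derivative in the first coordinate of $\theta$. Then $e^\top\tau=0$ and $c\le\|\tau\|\le C$.

\emph{The model.} Write $v=x-b(\theta)$, and let the constant $M\ge1$ bound $\|v\|$ for $(\theta,x)\in\D^{1/(2B)}$. Define
\[
T_\theta(x)=x+\eta\tau\,(e^\top v/M)^k,\qquad E_1(\theta,x)=E_0(\theta,T_\theta(x)),
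\]
and decompose $E_1=nI_1+a_1$ in the same way. For small $\eta_0$, the map $T_\theta$ moves points of this neighborhood by at most $1/(4B)$. So $I_1,a_1\in\mathcal H(\D,2B)$, whatever the value of $k$. Since $\nabla_sI_0$ vanishes at $v=0$, on $\D$ we have
\begin{equation}\label{eq:diff}
|I_1-I_0|\le C\eta\|v\|(\|v\|/M)^k\le C\eta\|v\|^2,\qquad |a_1-a_0|\le C\eta(\|v\|/M)^k .
\end{equation}
Thus $E_1$ is $2B$-regular with mean map $b$.

Because $e^\top\tau=0$, the map $T_\theta$ is a shear and preserves volume. The preimage of $\ball(b(\theta),1/(2B))$ under $T_\theta$ lies in $\D_\theta$ and contains $\ball(b(\theta),1/(4B))$. Change variables on this preimage, and use Definition~\ref{def:energy}(iii) outside it. This gives $n^{d_s/2}\int_{\D_\theta}e^{-E_1}\dt x=1+O(e^{-cn})$. Hence $g^1=g_{E_1}$ belongs to $\mathcal M_n(B')$ for a constant $B'$.

\emph{Proof of \eqref{eq:close}.} Use \eqref{eq:diff} and the inequality $(e^{-x/2}-e^{-y/2})^2\le(x-y)^2e^{-\min(x,y)}$. Up to $Ce^{-cn}$, the squared Hellinger distance is at most
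\[
C\eta^2n^{d_s/2}\int(n\|v\|+1)^2\|v\|^{2k}e^{-cn\|v\|^2}\dt v\le\eta^2(Ck)^kn^{1-k}.
\]
The last step uses $\E\|Z\|^{2k+2}\le(Ck)^k$ for a standard Gaussian vector $Z$.

\emph{Proof of \eqref{eq:far}.} We have $T_{\vartheta_0}(s)=s+\sigma\tau$, where $\sigma=\eta(\|v_\perp\|/M)^k$ lies in $[\eta(c\delta)^k,C\delta]$. Also $\partial_1T_\theta(s)=0$ at $\theta=\vartheta_0$, because $e^\top\tau=0$. Since $\partial_1I_0(\vartheta_0,s)=0$, it follows from \eqref{eq:hess} that
\[
\partial_1I_1(\vartheta_0,s)=\partial_1I_0(\vartheta_0,s+\sigma\tau)=-\sigma\{\tau^\top H\tau+O(\delta)\}\le-c\sigma .
\]
If $\vartheta_1$ is interior to $\Theta$, then $\partial_1I_1(\vartheta_1,s)=0$, and the bound on second derivatives gives $\|\vartheta_1-\vartheta_0\|\ge c\sigma$. Otherwise $\|\vartheta_1-\vartheta_0\|\ge\delta$ by hypothesis. In both cases \eqref{eq:far} holds.

\medskip
\emph{Part (b): the models.} For $j\ge1$, let $\psi_j(z)=z^j/(4-z^2)^{j+1}$, and define the real function
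\[
h_j(x)=\frac1{2\pi}\int\psi_j(it)e^{-itx}\dt t .
\]
We have $|\psi_j(\pm1+it)|\le1/(1+t^2)$. Shifting the contour to $\re z=\pm1$ gives $|h_j(x)|\le e^{-|x|}/2$. By Fourier inversion, $\int e^{zx}h_j(x)\dt x=\psi_j(z)$ for $|\re z|<1$. Hence, for $0\le\eta\le1$,
\[
\nu_\eta(x)=\tfrac14e^{-|x_1|-|x_2|}+\eta h_1(x_1)h_k(x_2)
\]
is a probability density on $\R^2$. Let the error $\varepsilon_i$ be a standard Gaussian vector plus an independent sum of a Poisson$(1)$ number of draws from $\nu_\eta$. Its cumulant generating function is
\[
\Psi_\eta(u)=\frac{u_1^2+u_2^2}2+\frac1{(1-u_1^2)(1-u_2^2)}-1+\eta\psi_1(u_1)\psi_k(u_2).
\]
Let $g^0$ and $g^1$ correspond to the coefficients $0$ and $\eta$.

The errors are centered, and $\Psi_\eta$ is holomorphic and bounded, uniformly in $k$ and $\eta$, for $|u_1|,|u_2|<3/4$. On $\mathcal U=\ball(0,1/2)$, the Gaussian component ensures that the eigenvalues of $\nabla^2\Psi_\eta$ are at least one, and that
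\[
|e^{\Psi_\eta(u+it)-\Psi_\eta(u)}|\le e^{-\|t\|^2/2}.
\]
In particular, for $\|v\|<1/2$ the equation $\nabla\Psi_\eta(u)=v$ has a solution with $\|u\|\le\|v\|$. Proposition~\ref{prop:cgf} therefore applies, with absolute constants, when $\mu(\theta)=(\theta,0)$ and $\mathcal K=[-1/4,1/4]^2$.

\emph{Proof of \eqref{eq:close}.} Let $f_\eta(v)$ be the density of $v=S_n(z)-(\theta,0)$. Differentiate \eqref{eq:inversion} in $\eta$ at fixed $u$, and then let $u$ solve $\nabla\Psi_\eta(u)=v$. We have $|\psi_j(z)|\le|z|^j$ for $|\re z|\le1$. By Proposition~\ref{prop:cgf}, $f_\eta$ is within constant factors of $ne^{-nI_0}$ on $\mathcal K$. Hence, on $\mathcal K$,
\[
|\partial_\eta f_\eta(v)|\le Cn^3e^{-nI_0}\int(\|v\|+\|t\|)^{k+1}e^{-n\|t\|^2/2}\dt t\le Cnf_\eta(v)\,\E\big(\|v\|+\|Z\|/\sqrt n\big)^{k+1}.
\]
Since $f_\eta(v)\le Cne^{-cn\|v\|^2}$ on $\mathcal K$, it follows that $\int_{\mathcal K}(\partial_\eta f_\eta)^2/f_\eta\le(Ck)^kn^{1-k}$, uniformly in $\eta$. Integrating $\partial_\eta\sqrt{f_\eta}$ and using the Cauchy--Schwarz inequality gives
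\[
\int_{\mathcal K}\big(\sqrt{f_\eta}-\sqrt{f_0}\big)^2\le\eta^2(Ck)^kn^{1-k}.
\]
The complement of $\mathcal K$ has probability $O(e^{-cn})$ under both models, so \eqref{eq:close} holds.

\emph{Proof of \eqref{eq:far}.} The function $I_0(\cdot,s)$ is convex, and its derivative is $-u_1$, where $\nabla\Psi_\eta(u)=(-\theta,\delta)$. The center is therefore found by setting $u_1=0$, which gives
\[
u_2+\frac{2u_2}{(1-u_2^2)^2}=\delta,\qquad \theta^*(s)=-\frac{\eta}{16}\psi_k(u_2).
\]
For $\delta\le1/4$, the first equation gives $\delta/4\le u_2\le\delta$. So $\vartheta_0=0$ and $|\vartheta_1|\ge\eta(c\delta)^k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
For the upper bounds, apply Theorem~\ref{thm:upper} with $\mathcal E$ equal to the class of all $B'$-regular energies, or to the network class of Appendix~\ref{app:examples}.

For the lower bounds, take any $g^0\in\mathcal M_n(B)$. Let $\bar\theta$ be the midpoint of $\Theta$, let $e$ be a unit vector orthogonal to the range of $\dot b(\bar\theta)$, and put $s=b(\bar\theta)+\delta e$. Then
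\[
\|s-b(\theta)\|^2\ge\delta^2+(B^{-2}-C\delta)\|\theta-\bar\theta\|^2,
\]
so $\delta(s)=\delta$. Also $\|\theta^*(s)-\bar\theta\|\le C\delta$ by Lemma~\ref{lem:shape}. Thus Theorem~\ref{thm:lower}(a) applies at $s$.

(i) Here $\sqrt n\,\delta^k\to\infty$ and $\sqrt n\,\delta^{k+1}\to0$. Up to constants depending on $k$,
\[
\sqrt n\,\overline R_k=L^{3d}\{(n\delta^2)^k/N\}^{1/2}+o(1),\qquad
\sqrt n\,\underline R_k=\min\big[\sqrt n\,\delta^k,\{(n\delta^2)^k/N\}^{1/2}\big].
\]
Both bounds follow, since $(n\delta^2)^k=n^{k(1-2\alpha)}$.

(ii) For the upper bound, let $k$ be the least integer for which $\sqrt n(C\delta)^k$ is below a sufficiently small constant, and take $N=n^k$. Then $L=O(\log^2n)$ and $\overline R_k\le2(C\delta)^k$, so \eqref{eq:tv} gives risk at most $1/4$. For the lower bound, let $k$ be the largest integer with $(c\delta)^k\ge C/\sqrt n$. Every budget $N\le n^{k-1}/k^k$ then has risk at least $1/3$. In both cases $\log N=\{1+o(1)\}k\log n$ at the stated budget, and $2k/\log n$ converges to $1/\{\log(1/\delta)+O(1)\}$.

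(iii) Suppose $\log N/\log n\to\infty$. Discard any simulations beyond $\exp(n^{1/4})$ and take $k=\lfloor\log N/(2\log n)\rfloor$. Then $\overline R_k\le2(C\delta)^k\to0$. Conversely, suppose $N\le n^A$ along a subsequence. Any fixed $k>A+1$ gives $\underline R_k=(c\delta)^k$ for all large $n$ in that subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
In this proof, $O_p$ terms may depend on the fixed value of $\delta$. The constant $C_1$ is chosen in the second step, and $\delta_0$ is then taken so small that the complex ball of radius $6r$ lies well inside the domain of $K_\ell(\theta,\cdot)$.

\emph{Estimating $\Lambda_n$.} Fix a grid point $\theta$ and $\ell\in\{m,2m\}$. The function
\[
\rho(u)=e^{-K_\ell(\theta,u)}\,\frac1M\sum_{i=1}^Me^{\ell u^\top S_\ell^i}
\]
is holomorphic in $u$ and has mean one. For complex $\|u\|\le3r$,
\[
\E|\rho(u)-1|^2\le M^{-1}\exp\{K_\ell(\theta,2\re u)-2\re K_\ell(\theta,u)\}\le M^{-1}e^{Cmr^2}.
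\]
The second inequality holds because $|K_\ell|\le C\ell$, $K_\ell(\theta,0)=0$, and the linear Taylor terms cancel. The sub-mean value inequality gives the same bound, up to a constant factor, for $\E\sup_{\|u\|\le2r}|\rho(u)-1|^2$.

Sum this bound over the grid, take logarithms, and apply Cauchy's estimates. By Assumption~\ref{ass:additive}, $(K_{2m}-K_m)/m-\Lambda=O(1/n)$ for $m=\lceil B\log n\rceil$, and this difference is zero for i.i.d.\ means. So, uniformly over the grid and real $\|u\|\le r$, the difference $\wh\Lambda-\Lambda$ and its first two derivatives in $u$ are
\begin{equation}\label{eq:cgferr}
O_p\big\{(\log n)^C\big(M^{-1/2}e^{Cmr^2}+n^{-1}\big)\big\},
\end{equation}
provided that this quantity tends to zero.

Interpolation in $D=\lceil\log^2n\rceil$ Chebyshev points per coordinate has Lebesgue constant at most $(C\log D)^{d_\theta}$ (Trefethen, 2013, Chapter 15). By Markov's inequality, two derivatives in $\theta$ cost a further factor $CD^4$. By Lemma~\ref{lem:poly}(a), the interpolation error for $\Lambda$ itself is $O(e^{-cD})$ in $C^2$. Also $\Lambda_n-\Lambda=O(1/n)$ in $C^2$. Therefore the $C^2$ distance $\epsilon$ between $\wh\Lambda$ and $\Lambda_n$ on $\Theta\times\ball(0,r)$ again has the order \eqref{eq:cgferr}. For $C_2$ large, both stated choices of $(m,M)$ give $\epsilon=o_p(n^{-1/2})$.

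\emph{Comparing the posteriors.} Let $\delta(s)\le\delta$, $\theta^*=\theta^*(s)$, $W=\Theta\cap\ball(\theta^*,\delta)$ and $v=s-b(\theta)$. Define $I_r(\theta,s)=\max_{\|u\|\le r}\{u^\top s-\Lambda_n(\theta,u)\}$, so that $|\wh I-I_r|\le\epsilon$. Where $\|v\|\le r/(2B_0)$, the saddlepoint $u(\theta,s)$ has norm at most $r/2$, and so $I_r=I_0$. Elsewhere, \eqref{eq:legendre} gives $I_r\ge cr^2$.

We have $I_0(\theta^*,s)\le C\delta^2$, and $\|v\|\le C\delta$ on $W$. Choose $C_1$ so large that $\|v\|\le r/(2B_0)$ on $W$ and $cr^2\ge I_0(\theta^*,s)+\delta^2$. By \eqref{eq:subg}, we then have $I_r\ge I_0(\theta^*,s)+c\delta^2$ on all of $\Theta\setminus W$. Hence
\[
\widetilde\Pi(\Theta\setminus W\mid s)\le Cn^{d_\theta}\exp\{-n(c\delta^2-2\epsilon)\}=o_p(1),
\]
and $Q_{E_0}(\Theta\setminus W\mid s)\to0$ by \eqref{eq:subg}.

When $\epsilon$ is small, $\wh\Lambda(\theta,\cdot)$ is strongly convex. For $\theta\in W$, the maximizer $\wh u$ defining $\wh I$ is thus unique and lies within $C\epsilon$ of $u(\theta,s)$. By the envelope theorem,
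\[
\nabla_\theta\wh I-\nabla_\theta I_0=\nabla_\theta\Lambda_n(\theta,u)-\nabla_\theta\wh\Lambda(\theta,\wh u)=O(\epsilon)\quad\text{on }W .
\]
So $\|\nabla_\theta(n\wh I-E_0)\|\le C(n\epsilon+1)=o_p(\sqrt n)$ on $W$. Lemmas~\ref{lem:compare} and~\ref{lem:shape} complete the proof. Every bound used is uniform in $s$ and in the model.
\end{proof}

\end{document}
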